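\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}

\title{\bf Robustness at the Limit:\\ An Exact Test for the Posterior Mean Squared Error of Proper Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf\large Abstract}\end{center}
For a normal mean, the log-adjusted shrinkage priors of Hamura, Irie and Sugasawa have posterior mean squared error $1+2/y^2+o(1/y^2)$ at a large observation $y$. We determine how far this can be lowered. In any dimension, a monotone bound on the scaled excess error is attainable by some proper prior if and only if an explicit integral converges. The same integral gives, up to constant factors, the least prior mass that must be moved away from the origin for the bound to hold beyond a given threshold. Normal scale mixtures reach every attainable bound, but need more such mass than general priors. We also derive the logarithmic terms of the error under the log-adjusted priors, allowing an unknown global scale. Finally, we construct a proper prior, with a simple Gibbs sampler, that improves on every iteratively log-adjusted prior and is optimal at all iterated-logarithmic orders.

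\section{Introduction}

A prior for sparse signals has two tasks: to pull noise toward zero, and to leave large observations alone. The second property, tail-robustness, motivated the horseshoe prior \citep{CPS10} and a series of priors with ever heavier tails \citep{BDPW17,SM18,WY19,HIS20}. For $y\sim N(\theta,1)$, it can be measured by the posterior mean squared error $\MSE(y)=E[(\theta-y)^2|y]$. This equals one under the flat prior, and a proper prior is judged by how fast it approaches one as $|y|\to\infty$.

The horseshoe+ prior has $\MSE(y)=1+6/y^2+o(1/y^2)$ \citep{BDPW17}. The best value known to us is due to \citet{HIS20}. They consider normal scale mixtures whose mixing density is $u^{a-1}(1+u)^{-a-b}$ times a logarithmic factor, and their Theorem 2 states that
\begin{equation}\label{old}
\MSE(y)=1+\frac{2}{y^2}(1+b)(1+2b)+o\Big(\frac1{y^2}\Big).
\end{equation}
The logarithmic factor keeps the prior proper at $b=0$. Their Theorem 4 treats iterated logarithms and displays further terms, but these are smaller than its remainder and are derived informally. Thus it has not been known whether another proper prior does better, or whether iterating the logarithm helps. In addition, (\ref{old}) holds for fixed $a$ and a fixed global scale, whereas for $n$ observations the recommended model has $a=1/n$ and an unknown global scale.

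In this paper, we replace the constant $b$ in (\ref{old}) by an arbitrary nonincreasing function $\la\ge0$ of $y^2/2$, and drop the remainder. Theorem~\ref{thm:test} shows that a proper prior with $\MSE(y)\le1+2(1+\la)(1+2\la)/y^2$ for all large $|y|$ exists if and only if
\[
\int_1^\infty\exp\Big\{-\int_1^z\frac{\la(v)}{v}dv\Big\}\frac{dz}{z}<\infty .
\]
No symmetry, smoothness or mixture structure is assumed of the prior. Theorem~\ref{thm:price} is a nonasymptotic version that accounts for sparsity. For example, if the prior mass away from the origin is $1/n$, the earliest point from which a bound with constant $\la>0$ can hold is $y^2=2\log n+3\log\log n+O(1)$. For normal scale mixtures, the $3$ becomes $5$.

We then compare specific priors with these limits. Theorem~\ref{thm:ilas} reduces the remainder in (\ref{old}) to $O(1/(y\log|y|)^2)$, which identifies the logarithmic terms and shows that each additional logarithm does help. Theorem~\ref{thm:star} shows that making the number of logarithms random gives a single prior that is better than all of the finite iterations. It requires one extra step in the Gibbs sampler.

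Among recent studies, \citet{KDV26} give the first-order behavior of the posterior mean under regularly varying priors in any dimension. \citet{Han26} compares the sparse frequentist risks of polynomial-tailed priors to higher order, and locates the threshold at which each of them stops shrinking. Both concern given classes of priors, while Theorems~\ref{thm:test} and~\ref{thm:price} optimize over all proper priors. Integral tests for a normal mean go back to \citet{Brown71}, where they decide admissibility. The necessity part of our test uses the Riccati substitution, a classical tool of oscillation theory \citep{Hille48}. The sufficiency part needs a separate construction, because a solution of the resulting differential inequality need not be the marginal density of any prior.

Section~\ref{sec:limit} presents the integral test and the trade-off with sparsity. Section~\ref{sec:log} treats the log-adjusted priors, their generalization and its computation. Section~\ref{sec:disc} discusses the scope of the results. The proofs of the theorems are collected in the Appendix.

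\section{Limits of Tail-Robustness}\label{sec:limit}

\subsection{The attainable bounds and their characterization}

Let $y|\theta\sim N_d(\theta,I_d)$. The case $d=1$ is that of the introduction, and $d>1$ covers grouped signals. A proper prior is any probability measure $\Pi$ on $\mathbb R^d$. It is a \emph{normal scale mixture} if $\theta|u\sim N_d(0,uI_d)$ for a random variable $u\ge0$. Write
\[
M=\frac{|y|^2}{2},\qquad \MSE(y)=E[\,|\theta-y|^2\,|\,y],\qquad D(y)=M\{\MSE(y)-d\},
\]
and define
\[
\psi(b)=(1+b)(d+2b)=d+(d+2)b+2b^2 .
\]
In this notation, (\ref{old}) says that $D(y)\to\psi(b)$. For a nonincreasing function $\la:(0,\infty)\to[0,\infty)$, we study the bound
\begin{equation}\label{bound}
D(y)\le\psi(\la(M))
\end{equation}
through the integral
\[
J(R)=\int_R^\infty\exp\Big\{-\int_R^z\frac{\la(v)}{v}dv\Big\}\frac{dz}{z},
\]
whose finiteness does not depend on $R>0$.

\begin{thm}\label{thm:test}
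For every $d\ge1$ and every nonincreasing $\la\ge0$, the following are equivalent.
\begin{itemize}
\item[1.] Some proper prior satisfies (\ref{bound}) for all sufficiently large $|y|$.
\item[2.] $J(1)<\infty$.
\item[3.] Some normal scale mixture satisfies (\ref{bound}) for all $y\ne0$.
\end{itemize}
Suppose that these hold, and let $\pi_0$ be any distribution of $u$ with $\pi_0((U,\infty))>0$. Then the prior in the first statement can be taken to be a normal scale mixture whose mixing distribution coincides with $\pi_0$ on $[0,U]$.
\end{thm}

\noindent
Taking $\la=0$ shows that every proper prior has $D(y)>d$ at arbitrarily large observations. Hence the constant obtained from (\ref{old}) at $b=0$ is the best possible. Moreover, for any proper prior with bounded $D$, the worst value of $D$ beyond a given threshold is a function of the form $\psi(\la)$ with $\la\ge0$ nonincreasing. The theorem therefore covers every guarantee on this worst value. Its last statement shows that any spike of the mixing distribution at the origin can be retained.

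To apply the test to iterated logarithms, let $f_1(z)=1+\log z$ and $f_{k+1}(z)=1+\log f_k(z)$ for $z\ge1$, as in \citet{HIS20}. Put
\[
P_k(z)=\frac1{f_1(z)\cdots f_k(z)},\qquad \Lambda_L(z)=\sum_{k=1}^LP_k(z).
\]
Since $zf_k'(z)/f_k(z)=P_k(z)$, the choice $\la(z)=\Lambda_L(\max\{z,1\})$ gives $J(1)=\int_1^\infty P_L(z)dz/z=\int_1^\infty f_{L+1}'(z)dz=\infty$. This proves the following.

\begin{cor}\label{cor}
For every proper prior and every $L\ge1$, there are arbitrarily large observations $y$ at which
\[
D(y)>d+(d+2)\Lambda_L(M).
\]
\end{cor}

\noindent
Such a lower bound cannot hold at all large $y$. For example, the prior with mass $2^{-k}$ at $2^k$, $k\ge1$, has $\MSE(2^k)\to0$.

\subsection{Trade-off with shrinkage}

Theorem~\ref{thm:test} does not say how large an observation must be before a very sparse prior can satisfy (\ref{bound}). We measure the prior mass away from the origin by
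\[
s(\Pi)=\int\min\{1,|\theta|^2\}\,\Pi(d\theta),
\]
which is meaningful for continuous priors as well as for spike-and-slab priors. Let $s_{\rm all}(R)$ be the infimum of $s(\Pi)$ over the proper priors that satisfy (\ref{bound}) whenever $M\ge R$. Let $s_{\rm mix}(R)$ be the same infimum over normal scale mixtures.

\begin{thm}\label{thm:price}
Let $d\ge1$ and $B\ge1$. There are positive constants $c$, $C$ and $R_0$, depending only on $(d,B)$, such that
\[
c\le\frac{s_{\rm all}(R)}{\min\{1,R^{d/2+1}e^{-R}J(R)\}}\le C
\qquad\text{and}\qquad
c\le\frac{s_{\rm mix}(R)}{\min\{1,R^{d/2+2}e^{-R}J(R)\}}\le C
\]
for all $R\ge R_0$ and all nonincreasing $\la\ge0$ with $\la(R)\le B$ and $J(R)<\infty$.
\end{thm}

\noindent
The value of the integral in the test is thus the cost of the bound in prior mass. For illustration, let $d=1$ and $\la\equiv b\in(0,1]$, so that $J(R)=1/b$. Under the constraint $s(\Pi)\le1/n$, the earliest point from which the bound can hold is, as $n\to\infty$,
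\begin{equation}\label{onset}
y^2=2\log\frac nb+k\log\log\frac nb+O(1),\qquad
k=\begin{cases}3&\text{for general priors,}\\ 5&\text{for normal scale mixtures.}\end{cases}
\end{equation}
Restricting attention to scale mixtures loses nothing in Theorem~\ref{thm:test}, but it loses a factor of order $R$ here. The prior that avoids this loss has a slab that vanishes on a ball around the origin, and so is non-local in the sense of \citet{JR10}. The edge of the slab reduces the posterior spread, which offsets the contribution of the spike.

\section{Log-Adjusted Priors and Their Improvement}\label{sec:log}

\subsection{Higher-order terms of the posterior mean squared error}

The iteratively log-adjusted shrinkage (ILAS) prior of depth $L$ \citep{HIS20} is given by $\theta|\tau,u\sim N_d(0,\tau uI_d)$ and
\begin{equation}\label{ilas}
\pi(u)\propto u^{a-1}(1+u)^{-a-b}S_L(1+u),\qquad S_L(z)=P_L(z)f_L(z)^{-\ga},
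\end{equation}
where $a>0$, $b\ge0$ and $\ga>0$. Depth one is their log-adjusted shrinkage prior. We also allow $(L,\ga)=(1,-1)$ when $b>0$, which is the beta-type prior. Define
\[
\alpha=L+\ga,\qquad \ep_L(z)=-\frac{zS_L'(z)}{S_L(z)}=\Lambda_L(z)+\ga P_L(z).
\]

\begin{thm}\label{thm:ilas}
The following hold under the prior (\ref{ilas}).
\begin{itemize}
\item[1.] Let $\tau=1$ and $a_0>0$. There are $C$ and $M_0$ such that, for all $a\in(0,a_0]$ and $M\ge M_0$,
\[
\big|D(y)-\psi(b+\ep_L(M))\big|\le\frac{C}{(\log M)^2}+\frac Ca\,M^{d/2+2+b}(\log M)^{\alpha}e^{-M}.
\]
\item[2.] Let $b=0$, and fix $a$ and $n$. Suppose that, given $\tau$, the triples $(y_j,\theta_j,u_j)$, $j=1,\dots,n$, independently follow this model, and that $\tau$ has a proper prior with $E|\log\tau|^{n\alpha+2}<\infty$. Then, as $M=|y_i|^2/2\to\infty$,
\[
E[\,|\theta_i-y_i|^2\,|\,y_1,\dots,y_n]=d+\frac1M\Big\{d+(d+2)\ep_L(M)+O\Big(\frac1{(\log M)^2}\Big)\Big\},
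\]
uniformly over all values of $y_j$, $j\ne i$.
\end{itemize}
\end{thm}

\noindent
The first statement contains (\ref{old}). For $d=1$, $b=0$ and fixed $a$, it reads
\begin{equation}\label{three}
\MSE(y)=1+\frac2{y^2}\Big\{1+3\sum_{k=1}^{L-1}P_k(M)+3(1+\ga)P_L(M)+O\Big(\frac1{(\log M)^2}\Big)\Big\}.
\end{equation}
Every displayed term is of larger order than the remainder. The informal calculation for Theorem 4 of \citet{HIS20} has $1$ in place of the factor $3$. Their theorem remains true as stated, since its remainder absorbs the difference.

They also leave undecided whether raising $L$ by one raises or lowers the error. Because $P_{L+1}=o(P_L)$, (\ref{three}) shows that it lowers the error for all large $|y|$, whatever positive values of $\ga$ the two priors use.

With $a=1/n$ and $b=0$, the normalizing constant in (\ref{ilas}) is of order $n$, and so $s(\Pi)=O(1/n)$. The first statement shows that (\ref{three}) then holds uniformly in $n$ from $y^2=2\log n+5\log\log n+O(\log\log\log n)$ onward. This agrees in its first two terms with the best threshold (\ref{onset}) available to any scale mixture for a fixed constant bound.

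The second statement covers the half-Cauchy, inverse gamma and uniform priors for $\tau$, and permits any number of the other observations to be arbitrarily large. It reflects the fact that, under tails this heavy, an outlier carries little information about a scale parameter. That principle is due to \citet{Des15} in the context of error distributions.

\subsection{Generalization using a random depth}

The prior of depth $L$ exceeds the bound in Corollary~\ref{cor} by about $(d+2)\ga P_L(M)$. The gap cannot be closed by letting $L\to\infty$, since all the mass of $u$ then escapes to infinity \citep[Theorem 3]{HIS20}. We instead let the depth be random. Take $a,\ga>0$ and probabilities $w_j>0$, $j\ge1$, with $\sum_jjw_j<\infty$, for instance $w_j=2^{-j}$. Define the \emph{random-depth prior} by
\begin{equation}\label{star}
\pi(u)\propto u^{a-1}(1+u)^{-a}S_*(1+u),\qquad S_*(z)=\sum_{j=1}^\infty w_jS_j(z).
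\end{equation}
It is proper because $S_j\le1$ and $\int_1^\infty S_j(z)dz/z=1/\ga$ for every $j$, and it has the same spike $u^{a-1}$ as (\ref{ilas}). An unbounded number of logarithms also appears in the universal prior for integers of \citet{Ris83}. Mixing over a local index to thicken the tail is the device of \citet{WY19}.

\begin{thm}\label{thm:star}
Under the prior (\ref{star}) with $\tau=1$, it holds for every $L\ge1$ that
\[
D(y)=d+(d+2)\Lambda_L(M)+o(P_L(M))\qquad\text{as }|y|\to\infty .
\]
\end{thm}

\noindent
By Corollary~\ref{cor}, the upper limit of $\{D(y)-d-(d+2)\Lambda_L(M)\}/P_L(M)$ is nonnegative for every proper prior. The random-depth prior attains the value zero for all $L$ simultaneously. By Theorem~\ref{thm:ilas}, its error is strictly smaller than that of any given ILAS prior for all sufficiently large $|y|$.

\subsection{Posterior computation}

We build on the augmentation of \citet[Section 2.3]{HIS20}, which states that $(1+u)^{-a}S_L(1+u)=E[e^{-\zeta_Lu}]$. Here $\zeta_0\sim\Ga(1+\ga,1)$, $\zeta_k|\zeta_{k-1}\sim\Ga(\zeta_{k-1}+1,1)$ for $0<k<L$, and $\zeta_L|\zeta_{L-1}\sim\Ga(\zeta_{L-1}+a,1)$. Treating the depth as one more latent variable, drawn in a block with the $\zeta$'s, gives the following update.

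\begin{algo}[Gibbs sampler for local parameters under the random-depth prior]
For $i=1,\dots,n$, with $z_i=1+u_i$:
\begin{itemize}
\item Draw $L$ with probability proportional to $w_LS_L(z_i)$. To do so, propose $L$ from $(w_j)$ until it is accepted, with acceptance probability $f_1(z_i)S_L(z_i)\le1$.
\item Draw $\zeta_0\sim\Ga(1+\ga,f_L(z_i))$, then $\zeta_k\sim\Ga(\zeta_{k-1}+1,f_{L-k}(z_i))$ for $0<k<L$, and then $\zeta_L\sim\Ga(\zeta_{L-1}+a,z_i)$.
\item Draw $u_i$ from the generalized inverse Gaussian density proportional to $u^{a-d/2-1}\exp\{-\zeta_Lu-|\theta_i|^2/(2\tau u)\}$.
\end{itemize}
\end{algo}

\noindent
Only the first step is new, and the full conditional distributions of $\theta_i$ and $\tau$ are unchanged.

\section{Discussion}\label{sec:disc}

One integral decides whether a monotone bound on the posterior mean squared error is attainable, and how much sparsity it costs. The log-adjusted priors are close to optimal in both respects, and the random-depth prior removes their remaining gap at every iterated-logarithmic order. That last gain is asymptotic, and we do not claim that it is visible for observations of moderate size. Nor does this criterion rank priors by worst-case frequentist risk, which can favor lighter tails \citep{Han26}. We have not determined the exact constants in Theorem~\ref{thm:price}, or whether the second statement of Theorem~\ref{thm:ilas} has a version that is uniform in $n$.

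\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelem}{A\arabic{lem}}

\begin{center}{\bf\Large Appendix}\end{center}

\noindent
Throughout, $c$ and $C$ are positive constants that may change from line to line. In Sections~\ref{app:local}--\ref{app:price} they depend only on $(d,B)$.

\section{Approximation by the local tail index}\label{app:local}

Let $\phi$ be the $N_d(0,I_d)$ density, and let $m(y)=\int\phi(y-\theta)\Pi(d\theta)$, which is positive and smooth. Differentiating under the integral sign gives the well-known identity \citep[cf.][]{Pol91}
\begin{equation}\label{lap}
D(y)=M\,\Delta m(y)/m(y).
\end{equation}
Put $T=M/(1+u)$ and $g(T)=2T^2-dT$. For a nonzero finite measure $\nu$ on $(-1,\infty)$, define
\[
I_\nu(M)=\int T^{d/2}e^{-T}\nu(du),\qquad N_\nu(M)=\int g(T)T^{d/2}e^{-T}\nu(du),\qquad D_\nu=\frac{N_\nu}{I_\nu}.
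\]
If $\nu$ is proportional to the mixing distribution of a normal scale mixture, then $y|u\sim N_d(0,(1+u)I_d)$ and (\ref{lap}) give $D(y)=E[g(T)|y]=D_\nu(M)$. In that case, since $T^2\le g(T)+d^2/4$,
\begin{equation}\label{T2}
E[T^2|y]\le D(y)+d^2/4 .
\end{equation}
Negative values of $u$ are allowed only as a device in the proof of Lemma~\ref{lem:slab}.

\begin{lem}\label{lem:local}
Let $B\ge1$, $\xi\in[-1/4,B]$, $H\in(0,\infty]$ and $t=\log M$. Suppose that the image of $\nu$ under $x=\log(1+u)$ has a positive, continuously differentiable density $p$ on $(t-H,\infty)$, and that $\beta=-p'/p$ takes values in $[-1/4,B]$ there. Then, for a constant $C_0=C_0(d,B)$,
\begin{align*}
|D_\nu(M)-\psi(\xi)|\le C_0\Big\{&\int_{-H}^\infty e^{-|v|/4}|\beta(t+v)-\xi|\,dv+e^{-H/4}\\
&+\frac1{p(t)}\int_{T\ge e^H}T^{d/2+2}e^{-T}\nu(du)\Big\}.
\end{align*}
The last two terms vanish if $H=\infty$.
\end{lem}

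\begin{proof}
Set $v=x-t$, so that $T=e^{-v}$, and let $F(v)=\{g(T)-\psi(\xi)\}T^{d/2}e^{-T}$. The mean of $g$ under $\Ga(d/2+\xi,1)$ is $\psi(\xi)$, so $\int_{\mathbb R}F(v)e^{-\xi v}dv=0$. Therefore
\begin{align*}
\frac{N_\nu-\psi(\xi)I_\nu}{p(t)}
&=\int_{-H}^\infty F(v)\Big\{\frac{p(t+v)}{p(t)}-e^{-\xi v}\Big\}dv-\int_{-\infty}^{-H}F(v)e^{-\xi v}dv\\
&\quad+\frac1{p(t)}\int_{T\ge e^H}\{g(T)-\psi(\xi)\}T^{d/2}e^{-T}\nu(du).
\end{align*}
Both $e^{-\xi v}$ and $p(t+v)/p(t)=\exp\{-\int_0^v\beta(t+w)dw\}$ are at most $V(v)=\max\{e^{v/4},e^{-Bv}\}$. By the mean value theorem, they differ by at most $V(v)$ times the integral of $|\beta(t+w)-\xi|$ over $w$ between $0$ and $v$. Also, $|F(v)|V(v)\le Ce^{-|v|/4}$, because $|F(v)|\le Ce^{-v/2}$ for $v\ge0$ and $F$ decays doubly exponentially as $v\to-\infty$.

Fubini's theorem now bounds the first term as required, and the second is at most $Ce^{-H/4}$ in absolute value. In the third, $T\ge1$ gives $|g(T)-\psi(\xi)|\le CT^2$. Finally, integrating over $0\le v\le1$ alone gives $I_\nu\ge c\,p(t)$.
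\end{proof}

\section{Proof of Theorem \ref{thm:test}}

We prove two lemmas, in a quantitative form that will also serve for Theorem~\ref{thm:price}. Let $\bar m(M)$ be the average of $m$ over the sphere $|y|^2=2M$.

\begin{lem}\label{lem:ric}
If a proper prior satisfies (\ref{bound}) whenever $M\ge R>0$, then under the marginal distribution of $y$,
\[
\Pr(M>R)\ge c_dR^{d/2}\bar m(R)J(R),\qquad c_d=(2\pi)^{d/2}/\Gamma(d/2).
\]
\end{lem}

\begin{proof}
The Laplacian commutes with spherical averaging. Hence (\ref{bound}) and (\ref{lap}) give $2M^2\bar m''+dM\bar m'\le\psi(\la(M))\bar m$ for $M\ge R$. The marginal density of $t=\log M$ is $Q(t)=c_de^{dt/2}\bar m(e^t)$, and the inequality becomes
\[
2Q''-(d+2)Q'+d\,Q\le\psi(\la(e^t))Q .
\]
The function $\rho=-Q'/Q$ is smooth on $\mathbb R$ and satisfies $Q''/Q=\rho^2-\rho'$. Thus
\[
2\rho'(t)\ge\psi(\rho(t))-\psi(\la(e^t)),\qquad t\ge\log R .
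\]

Suppose that $\rho(t_1)>\la_1:=\la(e^{t_1})$ for some $t_1\ge\log R$, and let $w=\rho-\la_1$. For $t\ge t_1$, as long as $w>0$, the monotonicity of $\la$ gives $2w'\ge\psi(\la_1+w)-\psi(\la_1)\ge2w^2$. So $w$ stays positive and $(1/w)'\le-1$ on $[t_1,\infty)$, which is impossible.

Consequently $\rho(t)\le\la(e^t)$, and $Q(t)\ge Q(\log R)\exp\{-\int_{\log R}^t\la(e^x)dx\}$ for $t\ge\log R$. Integrating over $t$ proves the lemma.
\end{proof}

For the converse, the natural choice is a mixing density whose local index $\beta$ equals $\la$. This satisfies (\ref{bound}) only up to the error in Lemma~\ref{lem:local}. We lower the index by enough to absorb that error. The correction is integrable because $\la$ has finite variation, so it changes the total mass by a bounded factor only.

\begin{lem}\label{lem:slab}
Let $B\ge1$, $R\ge1$, $\la(R)\le B$ and $J(R)<\infty$. There is a measure $\nu$ on $(0,\infty)$ with the following properties.
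\begin{itemize}
\item[(a)] Its total mass is at most $CJ(R)$.
\item[(b)] $D_\nu(M)\le\psi(\la(M))-\min\{M/R,R/M\}/16$ for all $M>0$.
\item[(c)] Its image under $x=\log(1+u)$ has a density with $p(x)\ge R^Be^{-Bx}$ for $x\ge\log R$.
\end{itemize}
In particular,
\begin{equation}\label{slack}
N_\nu(M)-\psi(\la(M))I_\nu(M)\le-c\,(R/M)^{B+1}\qquad\text{for }M\ge R .
\end{equation}
\end{lem}

\begin{proof}
Choose $\eta\in(0,1/8]$ such that $C_0\int_{\mathbb R}e^{-|v|/4}(e^{\eta|v|}-1)dv\le1/2$. Set $K=8C_0$, $\delta=\eta/(32K)$, $H_0=B/\delta$ and $t_0=\log R$.

We first smooth $\la$. Let $\ell(x)=-1/8$ for $x\le t_0$, and
\[
\ell(x)=\min\Big\{-\frac18+\delta(x-t_0),\ \frac1{H_0}\int_0^{H_0}\la(e^{x+w})dw\Big\}\qquad\text{for }x\ge t_0 .
\]
Then $\ell$ is $\delta$-Lipschitz, takes values in $[-1/8,B]$, and satisfies $\ell(x)\le\la(e^x)$. It is first nondecreasing and then nonincreasing, so $\int|\ell'|\le2B+1/4$. Since $\int_{t_0}^\infty\{\la(e^x)-\la(e^{x+w})\}dx\le Bw$ for $w\ge0$, we also have
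\begin{equation}\label{loss}
\int_{t_0}^\infty\{\la(e^x)-\ell(x)\}dx\le BH_0+(B+1/8)^2/\delta .
\end{equation}

Next, define the correction
\[
h(x)=K\int_{\mathbb R}e^{-\eta|x-w|}|\ell'(w)|dw+\frac1{16}e^{-\eta|x-t_0|}.
\]
It satisfies $0<h\le2K\delta/\eta+1/16=1/8$, $\int h\le C$, and $|h(x+v)-h(x)|\le(e^{\eta|v|}-1)h(x)$. Put $\beta=\ell-h\in[-1/4,B]$ and $p(x)=\exp\{-\int_{t_0}^x\beta(w)dw\}$ for $x\in\mathbb R$. Let $\tilde\nu$ be the corresponding measure for $u=e^x-1\in(-1,\infty)$, and let $\nu$ be its restriction to $(0,\infty)$.

Property (c) follows from $\beta\le B$. For $x\le t_0$, we have $p(x)\le e^{-(t_0-x)/8}$. For $x\ge t_0$, (\ref{loss}) and $\int h\le C$ give $p(x)\le C\exp\{-\int_{t_0}^x\la(e^w)dw\}$. Hence $\int p\le8+CJ(R)$, and (a) follows because $J(R)\ge1/B$.

To prove (b), let $t=\log M$. By Fubini's theorem,
\[
C_0\int_{\mathbb R}e^{-|v|/4}|\ell(t+v)-\ell(t)|dv\le4C_0\int_{\mathbb R}e^{-|w-t|/4}|\ell'(w)|dw\le\frac{h(t)}2 .
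\]
By the choice of $\eta$, the same bound $h(t)/2$ holds with $h$ in place of $\ell$ on the left side. Apply Lemma~\ref{lem:local} with $H=\infty$ and $\xi=\beta(t)$. Since $\psi'\ge2$ on $[-1/4,\infty)$ and $\beta(t)\le\la(M)-h(t)$,
\[
D_{\tilde\nu}(M)\le\psi(\beta(t))+h(t)\le\psi(\la(M))-h(t)=:q .
\]
That is, $\int\{g(T)-q\}T^{d/2}e^{-T}\tilde\nu(du)\le0$, where $q\ge d-1/8>0$.

Passing from $\tilde\nu$ to $\nu$ deletes the region $T\ge M$. If $g(M)>q$, then $g>q$ on that region, and the deletion can only decrease the integral. If $g(M)\le q$, then $g\le q$ on $[0,M]$, because $g$ is convex and $g(0)=0$. In both cases $D_\nu(M)\le q$. As $h(t)\ge e^{-|t-t_0|}/16$, this proves (b).

Finally, integrating (c) over $t\le x\le t+1$ gives $I_\nu(M)\ge c(R/M)^B$ for $M\ge R$. Together with (b), this yields (\ref{slack}).
\end{proof}

We now prove the theorem. The third statement trivially implies the first, and the first implies the second by Lemma~\ref{lem:ric}. The second implies the third by normalizing the measure $\nu$ of Lemma~\ref{lem:slab} with $R=1$ and $B=\max\{1,\la(1)\}$.

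For the last assertion, use $\pi_0$ on $[0,U]$ and $\omega\nu$ on $(U,\infty)$, where $\omega>0$ makes the total mass one. This distribution differs from $\omega\nu$ by a finite signed measure on $[0,U]$. The difference contributes $O(M^{d/2+2}e^{-M/(1+U)})$ to $N-\psi(\la(M))I$, and is therefore absorbed by (\ref{slack}) for large $M$. \qed

\section{Proof of Theorem \ref{thm:price}}\label{app:price}

Let $r=\sqrt{2R}$ and $Z\sim N_d(0,I_d)$. We take $R_0$ large enough for each of the steps below.

\subsection*{Lower bounds}

Suppose that $\Pi$ satisfies (\ref{bound}) for $M\ge R$. We may assume that $s(\Pi)\le\Pr(|Z|\ge1)/2$, since otherwise both bounds are immediate. Then $\Pi(|\theta|\le1)\ge1/2$. For a scale mixture, $s(\Pi)\ge\Pr(u>1)\Pr(|Z|\ge1)$, so also $\Pr(u\le1)\ge1/2$.

The function $\theta\mapsto\Pr(|\theta+Z|>r)$ is even and at most one. Its second directional derivatives are bounded by $E|Z_1^2-1|\le2$. It therefore exceeds its value at zero by at most $\min\{1,|\theta|^2\}$. By Lemma~\ref{lem:ric} and the chi-squared tail bound,
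\begin{equation}\label{mass}
s(\Pi)\ge\Pr(M>R)-\Pr(|Z|>r)\ge c_dR^{d/2}\bar m(R)J(R)-CR^{d/2-1}e^{-R}.
\end{equation}

On the sphere $|y|=r$, we have $\MSE(y)\le d+\psi(B)$, and hence
\[
\{d+\psi(B)\}m(y)\ge(r-1)^2\int_{|\theta|\le1}\phi(y-\theta)\Pi(d\theta).
\]
By Jensen's inequality, the average of $\phi(y-\theta)$ over this sphere is at least $(2\pi)^{-d/2}e^{-R-|\theta|^2/2}$. Thus $\bar m(R)\ge cRe^{-R}$.

For a scale mixture, use (\ref{T2}) instead. When $|y|=r$ and $u\le1$, we have $T\ge R/2$, and the $N_d(0,(1+u)I_d)$ density at $y$ is at least $(4\pi)^{-d/2}e^{-R}$. Thus $\{\psi(B)+d^2/4\}\bar m(R)\ge cR^2e^{-R}$.

Substitute these bounds into (\ref{mass}). Since $J(R)\ge1/B$, the last term is at most half of the preceding one for $R\ge R_0$. This proves both lower bounds.

\subsection*{Upper bound for normal scale mixtures}

Let $\nu$ be the measure of Lemma~\ref{lem:slab}. Take the mixing distribution proportional to $\delta_0+\omega\nu$, where $\delta_0$ is the unit mass at zero. For $M\ge R\ge d/2+B+3$, the atom contributes at most
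\[
2M^{d/2+2}e^{-M}\le2R^{d/2+2}e^{-R}(R/M)^{B+1}
\]
to $N-\psi(\la(M))I$. By (\ref{slack}), the bound (\ref{bound}) holds for all $M\ge R$ if $\omega=CR^{d/2+2}e^{-R}$ with $C$ large enough. By property (a), $s(\Pi)\le\Pi(\theta\ne0)\le\min\{1,C\omega J(R)\}$.

\subsection*{Upper bound for general priors}

Let $\pi_\nu(\theta)=\int u^{-d/2}\phi(\theta/\sqrt u)\nu(du)$. By property (c), $\nu$ gives mass at least $e^{-B}$ to $\{R\le1+u\le eR\}$. Hence $\pi_\nu(\theta)\ge cR^{-d/2}$ for $|\theta|\le r$. Set $A=\{d+\psi(B)+1\}^{1/2}$, assume that $r\ge A+3$, and take
\[
\Pi(d\theta)\propto\delta_0(d\theta)+\omega\,\pi_\nu(\theta)1\{|\theta|>r-A\}d\theta .
\]
Let $|y|=r+x$ with $x\ge0$. The bound (\ref{bound}) at $y$ is equivalent to $\int k_y\,d\Pi\le0$, where
\[
k_y(\theta)=\{|\theta-y|^2-d-\psi(\la(M))/M\}\phi(y-\theta).
\]

Property (b) gives $\int k_y\pi_\nu\,d\theta\le0$. On the deleted ball $|\theta|\le r-A$, we have $|\theta-y|\ge A$, and so $k_y(\theta)\ge\phi(y-\theta)$. This ball contains the unit ball centered at $(r-A-1)y/|y|$, on which $|\theta-y|\le x+A+2$. Therefore
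\[
\int_{|\theta|>r-A}k_y\pi_\nu\,d\theta\le-cR^{-d/2}e^{-(x+A+2)^2/2}.
\]
On the other hand, $k_y(0)\le(r+x)^2e^{-(r+x)^2/2}$. The function $(r+x)^2e^{-(r+x)^2/2+(x+A+2)^2/2}$ has logarithmic derivative $2/(r+x)-(r-A-2)<0$, and its value at $x=0$ is at most $CRe^{-R}$. So (\ref{bound}) holds for all $x\ge0$ if $\omega=CR^{d/2+1}e^{-R}$ with $C$ large enough. Again $s(\Pi)\le\min\{1,C\omega J(R)\}$. \qed

\section{Proof of Theorem \ref{thm:ilas}}

The derivative of $P_k(e^x)$ with respect to $x$ is $-P_k(e^x)\Lambda_k(e^x)$, and $P_k(e^x)\le1/(1+x)$. Hence, for $x\ge0$,
\begin{equation}\label{eps}
0\le\ep_L(e^x)\le\frac{\alpha}{1+x},\qquad
\Big|\frac{d}{dx}\ep_L(e^x)\Big|\le\frac{L\alpha}{(1+x)^2},\qquad
\frac1{(1+x)^{\alpha}}\le S_L(e^x)\le1 .
\end{equation}
For the beta-type prior these hold trivially, with $\alpha=0$ and $S_L=1$. Below, $t=\log M$ is large.

\subsection*{Fixed global scale (the first statement)}

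All constants in this part are uniform in $a\in(0,a_0]$. Let $\nu$ have the unnormalized density in (\ref{ilas}). Then
\[
p(x)=(1-e^{-x})^{a-1}e^{-bx}S_L(e^x),\qquad \beta(x)=b+\ep_L(e^x)+\frac{1-a}{e^x-1}.
\]
Apply Lemma~\ref{lem:local} with $B=b+1$, $H=t/2$ and $\xi=b+\ep_L(M)$. By (\ref{eps}), $|\beta(t+v)-\xi|\le C(1+|v|)/t^2$ for $v>-t/2$. So the first two terms in the lemma are $O(t^{-2})$.

In the third term, $T\ge\sqrt M$. Since $\nu((1,\infty))\le C$, the region $u>1$ contributes at most $Ce^{-\sqrt M/2}$ to the integral. For $u\le1$, we have $e^{-T}\le e^{-M}+uMe^{-M/2}$, so this region contributes at most
\[
M^{d/2+2}\int_0^1u^{a-1}(e^{-M}+uMe^{-M/2})du\le M^{d/2+2}(a^{-1}e^{-M}+Me^{-M/2}).
\]
Dividing by $p(t)\ge cM^{-b}t^{-\alpha}$ proves the statement.

\subsection*{Unknown global scale (the second statement)}

Constants may now depend on $a$, $n$ and the prior of $\tau$, but not on the data or on the value of $\tau$. Let $m_\tau$ and $D_\tau$ denote $m$ and $D$ for a given $\tau$. Write $W=1+|\log\tau|$, $\sigma=\tau u$ and $T=M/(1+\sigma)$. The density of $\sigma$ is $G(\sigma/\tau)/\sigma$, where
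\begin{equation}\label{G}
G(u)=u\pi(u)\propto\Big(\frac u{1+u}\Big)^aS_L(1+u),\qquad \frac{uG'(u)}{G(u)}=\frac{a-u\,\ep_L(1+u)}{1+u}.
\end{equation}

We first show that, for all $y$ and $\tau$,
\begin{equation}\label{dom}
m_\tau(y)\,E[1+T^2|y,\tau]\le CW^\alpha m_1(y).
\end{equation}
For $\sigma\ge1$, we have $G(\sigma/\tau)\le2^aW^\alpha G(\sigma)$. When $\tau\le1$, this holds because $S_L$ is decreasing and $\sigma/(1+\sigma)\ge1/2$. When $\tau>1$, it holds because the first bound in (\ref{eps}) gives
\[
S_L(1+\sigma/\tau)\le W^\alpha S_L(\tau+\sigma)\le W^\alpha S_L(1+\sigma).
\]
So the region $\sigma\ge1$ contributes at most $CW^\alpha m_1(y)E[1+T^2|y,\tau=1]$ to the left side of (\ref{dom}). This expectation is bounded: use (\ref{T2}) and the first statement for large $M$, and $T\le M$ otherwise. The region $\sigma<1$ contributes at most $C(1+M^2)e^{-M/2}$, whereas $m_1(y)\ge ce^{-M/3}$ from $2\le u\le3$. This proves (\ref{dom}).

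Choose a compact interval in $(0,\infty)$ with positive prior probability for $\tau$. Since $uG'(u)/G(u)$ is bounded, $G(\sigma/\tau)\ge cG(\sigma)$ for all $\sigma$ and all $\tau$ in this interval. Hence $m_\tau\ge cm_1$ there, and $E_\tau\prod_jm_\tau(y_j)\ge c\prod_jm_1(y_j)$, where $E_\tau$ is the prior expectation. Let $M=|y_i|^2/2$. Applying (\ref{dom}) to each $j\ne i$ gives
\begin{equation}\label{avg}
\Big|M\big\{E[\,|\theta_i-y_i|^2\,|\,y_1,\dots,y_n]-d\big\}-\psi(\ep_L(M))\Big|\le CE_\tau[W^{(n-1)\alpha}X],
\end{equation}
where $X=|D_\tau(y_i)-\psi(\ep_L(M))|\,m_\tau(y_i)/m_1(y_i)$.

We claim that $X\le CW^{\alpha+2}/t^2$ for all $\tau$. By (\ref{dom}), $X\le CW^\alpha$, which suffices if $|\log\tau|>t/4$. Suppose that $|\log\tau|\le t/4$. By (\ref{G}), the density of $x=\log(1+\sigma)$ and its local index are
\[
p(x)=\Big(1+\frac1\sigma\Big)G(u),\qquad
\beta(x)=\frac1\sigma+\Big(1+\frac1\sigma\Big)\frac{u\,\ep_L(1+u)-a}{1+u},\qquad u=\frac\sigma\tau .
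\]
For $x>t/2$, both $\sigma$ and $u$ exceed $e^{t/4}/2$, and $\log(1+u)=x-\log\tau+O(e^{-t/4})\ge t/5$. It follows from (\ref{eps}) that $p(t)\ge ct^{-\alpha}$ and
\[
|\beta(t+v)-\ep_L(M)|\le C(W+|v|)/t^2\qquad\text{for }v>-t/2 .
\]
In Lemma~\ref{lem:local} with $B=1$, $H=t/2$ and $\xi=\ep_L(M)$, the third term is $O(t^\alpha e^{-\sqrt M/2})$. Hence $|D_\tau(y_i)-\psi(\ep_L(M))|\le CW/t^2$, and the claim follows from (\ref{dom}).

The right side of (\ref{avg}) is therefore at most $Ct^{-2}E_\tau W^{n\alpha+2}$. Since $\psi(\ep_L(M))=d+(d+2)\ep_L(M)+O(t^{-2})$, the proof is complete. \qed

\section{Proof of Theorem \ref{thm:star}}

Because $|zS_j'(z)|\le j+\ga$ and $\sum_jjw_j<\infty$, the series for $S_*$ can be differentiated term by term. This gives
\[
\ep_*(z):=-\frac{zS_*'(z)}{S_*(z)}=\sum_{j=1}^\infty q_j\ep_j(z),\qquad q_j=\frac{w_jS_j(z)}{S_*(z)} .
\]
Fix $L$. We first show that $\ep_*=\Lambda_L+o(P_L)$ as $z\to\infty$.

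For $j\le L$, we have $|\ep_j-\Lambda_L|\le CP_j$ and $q_j\le CS_j/S_{L+1}$. Hence
\[
\frac{q_j|\ep_j-\Lambda_L|}{P_L}\le Cf_j^{-\ga}(f_{j+1}\cdots f_{L+1})^{2+\ga}\to0 .
\]
For $j>L$, we have $0\le\ep_j-\Lambda_L\le(j+\ga)P_{L+1}$. Also, $q_{L+1}\le1$. For $j\ge L+2$, the inequality $S_j\le P_{L+2}=S_{L+2}f_{L+2}^\ga$ gives $q_j\le w_jf_{L+2}^\ga/w_{L+2}$. Therefore
\[
\sum_{j>L}\frac{q_j|\ep_j-\Lambda_L|}{P_L}\le C\frac{f_{L+2}^\ga}{f_{L+1}}\to0,
\]
as required.

Now let $\nu$ have the unnormalized density in (\ref{star}), so that
\[
p(x)=(1-e^{-x})^{a-1}S_*(e^x),\qquad \beta(x)=\ep_*(e^x)+\frac{1-a}{e^x-1}.
\]
Let $t=\log M$. Since $\Lambda_L(e^x)\le L/(1+x)$, we have $P_L(e^x)\le2^LP_L(M)$ for $x>t/2$. The derivative of $\Lambda_L(e^x)$ is $O(t^{-2})$ on the same range. Thus, uniformly in $v>-t/2$,
\[
|\beta(t+v)-\Lambda_L(M)|\le C(1+|v|)/t^2+o(P_L(M)).
\]
Apply Lemma~\ref{lem:local} with $B=1$, $H=t/2$ and $\xi=\Lambda_L(M)$. Its third term is $O(t^{1+\ga}e^{-\sqrt M/2})$, because $\nu$ is finite and $S_*\ge w_1S_1$. We obtain
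\[
D(y)=\psi(\Lambda_L(M))+o(P_L(M))+O(t^{-2}).
\]
The theorem follows, since $\Lambda_L(M)^2=O(t^{-2})$ and $t^{-2}=o(P_L(M))$. \qed

\end{document}
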